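# Aggregating Forecasts via Convex Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

A miscalibrated forecaster can be corrected without labels if a weaker, calibrated forecaster and a prediction of its own average output are available. Lu, Guo and Kong proved that their Gradient Shift rule is the minimax optimal correction, assuming that the loss has a differentiable generator, a surjective gradient map and a jointly convex Bregman divergence. We remove all three assumptions. For every proper loss, the optimal guaranteed improvement is the convex envelope of the divergence. It is positive for every strictly proper loss whenever the two auxiliary forecasts differ, and for continuous losses a deterministic rule, Envelope Shift, attains it. We characterize exactly when deterministic rules suffice and when Gradient Shift is optimal. For smooth losses we find the largest fraction of the divergence that can always be guaranteed. For the spherical loss on $d$ outcomes this fraction is $\sqrt{2/(d(d+6))}$, whereas Gradient Shift can increase the loss. Finally, no rule can always improve two inequivalent strictly proper losses at once.

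## 1 Introduction

The most informative forecaster available is often not the best calibrated one. Post-trained language models are an example: their probabilities may differ systematically from a reference distribution that a smaller model tracks on average. One would like to remove the bias while keeping the information.

Lu, Guo and Kong (2026), in a study of weak-to-strong jailbreaking, turned this into an aggregation problem. A *target* issues a forecast $P$. A calibrated *helper* supplies the mean $a$ of the outcome, and a *predictor* supplies the mean $b$ of $P$. Their Gradient Shift rule translates $P$ by $\nabla G(a)-\nabla G(b)$ in the dual coordinates of the generator $G$ of the loss. Their main theorem says that this lowers the expected loss by at least the Bregman divergence $D(a,b)$, and that no rule guarantees more.

That theorem requires $D$ to be jointly convex. Cross entropy and quadratic loss qualify, but the spherical loss does not. Can the target be improved under every strictly proper loss? If so, by how much, and by which rule?

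In this work we answer these questions. Without joint convexity, the adversary benefits from spreading the target's forecasts around their mean. The value of the game becomes the convex envelope $V$ of $D$, and the correct translation is a subgradient of $V$.

**Contributions.**

1. **An Optimal Rule for Every Loss:** The minimax improvement equals $V(a,b)$ for every proper loss, and Envelope Shift attains it for continuous losses. For a strictly proper loss, deterministic rules can improve the target at all pairs $a\ne b$ if and only if the closed superprediction set is convex (Theorem 4.1).
2. **The Exact Scope of Gradient Shift:** Joint convexity is necessary for Gradient Shift to be optimal at all pairs (Theorem 4.2). For smooth losses, a damped version guarantees $D(a,b)/\kappa$, where $\kappa$ is determined by the Hessian and cannot be improved (Theorem 4.3).
3. **The Rule Must Depend on the Loss:** For any two inequivalent strictly proper losses, there are pairs $a\neq b$ at which every change to the target risks increasing one of them (Theorem 4.5).

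We also solve the game when the two means are known only approximately (Theorem B.3).

### 1.1 Related Work

**Gradient Shift.** The closest work is Lu, Guo and Kong (2026). The model, the objective and the use of a dual translation for this problem are theirs. We follow the conditional formulation in their revised version, where the main result is Theorem 6.

**Calibration.** Kull and Flach (2015) and Heiser, Allikivi and Kull (2019) adjust a batch of predictions to a known class distribution. Kong et al. (2026) obtain the exact worst-case gain from a calibrated reference when the joint law of the forecasts is known, and they use randomization for elicitable properties. All these methods see the distribution of the target's forecasts, while our rule sees one forecast and its mean. Kull and Flach observed that the adjustment designed for quadratic loss can hurt cross entropy, and conversely. Theorem 4.5 shows that in our setting such a conflict affects every rule and every inequivalent pair of losses.

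**Robust Aggregation.** Our value formula uses standard tools: the geometry of moment problems (Kemperman, 1968), familiar in economics as concavification (Kamenica and Gentzkow, 2011), and minimax duality for proper losses (Grünwald and Dawid, 2004). Related dual constructions appear in forecast pooling (Neyman and Roughgarden, 2023) and in decision making under partial calibration (Kiyani et al., 2026).

**Geometry of Proper Losses.** Bauschke and Borwein (2001) showed that a one-dimensional Bregman divergence is jointly convex exactly when $1/G''$ is concave. Pitrik and Virosztek (2015) treat a matrix analogue. Theorem 4.3 is a sharp quantitative form of this criterion. The domination step in Lemma B.1 is in the tradition of Predd et al. (2009). Our condition for deterministic rules is a close relative of the density condition that Pruss (2021) found for dominating incoherent forecasts.

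## 2 Setup and Problem Statement

There are $d\ge2$ outcomes. Let $\Delta$ be the probability simplex, with vertices $e_y$ and relative interior $\Delta^\circ$. Let $T=\{x\in\mathbb R^d:\sum_yx_y=0\}$, and let $\Pi$ be the orthogonal projection onto $T$. We write $p_{\min}=\min_yp_y$. Unmarked norms are Euclidean, and vector inequalities are coordinatewise.

### 2.1 Proper Losses

**Definition 2.1 (Proper Loss).** A loss is a Borel map $\ell:\Delta\to(-\infty,\infty]^d$ with coordinates $\ell(p,y)$. It is *proper* if $\langle q,\ell(q)\rangle\le\langle q,\ell(p)\rangle$ for all $p,q$, where $0\cdot\infty=0$. It is *strictly proper* if equality forces $p=q$.

Infinite values are admitted so that losses such as cross entropy are covered. Let $F$ be the set of forecasts with a finite loss vector. We adopt the convention that $F\supseteq\Delta^\circ$ and that

$$G(q):=-\langle q,\ell(q)\rangle=\sup_{p\in F}-\langle q,\ell(p)\rangle\qquad(q\in\Delta).$$

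This identity is automatic if $\ell$ is real-valued, and also if $\ell$ is continuous as an extended-valued map.

Propriety gives $\ell(p,y)\ge\ell(e_y,y)$, so $\ell$ is bounded below. Hence $G$ is finite, convex and lower semicontinuous. Since $\Delta$ is a polytope, $G$ is continuous (Rockafellar, 1970, Theorem 10.2). It is strictly convex when $\ell$ is strictly proper. The Bregman divergence is

$$D(q,p)=G(q)+\langle q,\ell(p)\rangle\ge0\qquad(q\in\Delta,\ p\in F).$$

The *closed superprediction set* $\mathcal S$ is the closure of $\{z\in\mathbb R^d:z\ge\ell(p)\text{ for some }p\in F\}$.

### 2.2 Objective and Structural Assumptions

Let $Y$ be the outcome. The target's forecast is $P_{\rm t}\in F$, and the helper's and predictor's forecasts are $P_{\rm h},P_{\rm t|h}\in\Delta^\circ$.

**Assumption 2.2 (Lu, Guo and Kong).** $\mathbb E[e_Y\mid P_{\rm h}]=P_{\rm h}$ and $\mathbb E[P_{\rm t}\mid P_{\rm h}]=P_{\rm t|h}$.

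We condition on $P_{\rm h}=a$ and $P_{\rm t|h}=b$, and write $P$ for $P_{\rm t}$. A *rule* $f$ is a Borel map or a Markov kernel from $F$ to $F$ whose expected loss vector $\ell_f(p)=\mathbb E\,\ell(f(p))$ is finite. It may be chosen using $(a,b)$. Its gain vector is $g_f(p)=\ell(p)-\ell_f(p)$, and its guarantee is

$$v(f;a,b)=\inf\big\{\mathbb E\,g_f(P)_Y:\ \mathbb E\,e_Y=a,\ \mathbb E P=b\big\}.$$

The infimum runs over laws of $(P,Y)$ with integrable gain. All rules we construct have gain bounded below, so their guarantees also hold for the remaining laws. A rule is *harmless* at $(a,b)$ if $v(f;a,b)\ge0$.

## 3 Optimal Rule: Envelope Shift

For $\lambda\in\mathbb R^d$ and $p\in F$, define

$$\Phi_\lambda(p)=\max_{q\in\Delta}\{\langle\lambda,q\rangle-D(q,p)\},$$

and let the *shift* $f_\lambda(p)$ be the maximizer of least norm. The maximizer is unique for strictly proper losses. This definition needs no extension of $G$ beyond the simplex.

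Where $G$ is differentiable, $\nabla G$ equals $-\ell$ up to a multiple of $\mathbf 1$. Thus Gradient Shift, including its Bregman projection, is the shift by

$$\lambda_{\rm GS}=\ell(b)-\ell(a).$$

We use this as its definition for general losses.

**Definition 3.1 (Envelope Shift).** The convex envelope of $D$ is

$$V(a,b)=\inf\{\mathbb E\,D(Q,P):\ \mathbb EQ=a,\ \mathbb EP=b\},$$

where $(Q,P)$ ranges over finitely supported random elements of $\Delta\times F$. *Envelope Shift* is the rule $f_{\lambda^*}$, where $\lambda^*$ is the least-norm subgradient of $V(\cdot,b)$ at $a$.

The function $V$ is jointly convex and satisfies $0\le V\le D$. The subgradient exists because $a\in\Delta^\circ$.

### 3.1 Examples

**1. Jointly Convex Divergences.** Here $V=D$. If $G$ is differentiable, then $\lambda^*=\Pi\lambda_{\rm GS}$, so Envelope Shift is Gradient Shift.

**2. Spherical Loss.** Let $\ell(p)=-p/\|p\|$, so that $G(p)=\|p\|$. Take $d=2$, $a=(\frac47,\frac37)$ and $b=(\frac12,\frac12)$. These means arise from the following law:

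- With probability $\frac47$, $Y=1$ and $P=(\frac78,\frac18)$.
- With probability $\frac37$, $Y=2$ and $P=(0,1)$.

Gradient Shift adds $\frac15$ to the dual coordinate $(p_1-p_2)/\|p\|$ and clips it to $[-1,1]$. Its expected gain is

$$\frac47\Big(1-\frac7{\sqrt{50}}\Big)-\frac37\cdot\frac{6-\sqrt{34}}{10}\approx-0.0015.$$

So it makes the target worse. By the results below, Envelope Shift gains at least $D(a,b)/\sqrt8>0.0025$ under every law with these means.

## 4 Theoretical Guarantees

Our main result determines the value of the game for every proper loss.

**Theorem 4.1 (Optimality of Envelope Shift).** *Let $\ell$ be a proper loss.*

1. *For all $a,b\in\Delta^\circ$,*
$$\sup_f v(f;a,b)=V(a,b).$$
*If $\ell$ is strictly proper, this value is positive whenever $a\ne b$.*
2. *If $\ell$ is continuous, Envelope Shift attains the supremum. Continuity at the outputs of the rule is enough. In particular, under Assumption 2.2 its output $P^*$ satisfies*
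$$\mathbb E\big[\ell(P_{\rm t},Y)-\ell(P^*,Y)\mid P_{\rm h}\big]\ge V(P_{\rm h},P_{\rm t|h})\quad\text{a.s.}$$
3. *If $\mathcal S$ is convex, the supremum over deterministic rules is also $V(a,b)$. If $\ell$ is strictly proper and $\mathcal S$ is not convex, there are $u\in T\setminus\{0\}$ and $c>0$ with the following property: for all $b\in\Delta^\circ$ and $0<\delta<c\,b_{\min}$, the identity is the only harmless deterministic rule at $(b+\delta u,b)$.*

*For bounded losses, parts 1 and 2 hold for all $a,b\in\Delta$.*

The theorem of Lu, Guo and Kong is the case $V=D$. We next show that their rule is not optimal outside that case. Call a family of rules $(f_{a,b})$ *anchored* if $f_{a,b}(b)=a$. This means that it returns the helper's forecast when the target does exactly what was predicted. Gradient Shift is anchored.

**Theorem 4.2 (Necessity of Joint Convexity).** *For a continuous strictly proper loss, the following are equivalent:*

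1. *$D$ is jointly convex on $\Delta^\circ\times\Delta^\circ$.*
2. *Gradient Shift is minimax optimal at every pair $a,b\in\Delta^\circ$.*
3. *Some anchored family is minimax optimal at every such pair.*

For smooth losses, there is also a sharp guarantee that does not require computing the envelope. Suppose that $G$ is $C^2$ on $\Delta^\circ$, with positive definite Hessian $H(p):T\to T$. Put

$$h_\lambda(p)=\langle\lambda,H(p)^{-1}\lambda\rangle,\qquad \kappa=\sup_{\lambda,P}\frac{\mathbb E\,h_\lambda(P)}{h_\lambda(\mathbb EP)}\in[1,\infty].$$

The supremum is over nonzero $\lambda\in T$ and finitely supported $P$ in $\Delta^\circ$.

**Theorem 4.3 (Sharp Damping).** *Let $\ell$ be continuous and strictly proper, with such a Hessian. For all $a,b\in\Delta^\circ$,*

$$v(f_{\lambda_{\rm GS}/\kappa};a,b)\ge\frac{D(a,b)}{\kappa},$$

*where $1/\infty=0$. Moreover, over distinct $a,b\in\Delta^\circ$,*

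$$\inf_{a\ne b}\frac{V(a,b)}{D(a,b)}=\frac1\kappa,\qquad\inf_{a\ne b}\frac{v(f_{\lambda_{\rm GS}};a,b)}{D(a,b)}\le2-\kappa.$$

Thus no rule guarantees a larger fraction of $D$ at all pairs. Undamped Gradient Shift can be harmful whenever $\kappa>2$.

**Corollary 4.4.** *For the spherical loss, $\kappa=\sqrt{d(d+6)/2}$ for every $d\ge2$. For power losses with exponent $\beta>2$ and $d\ge3$, $\kappa=\infty$. In all these cases Gradient Shift can increase the expected loss, while Envelope Shift strictly decreases it whenever $a\ne b$.*

Each of these rules depends on the loss. This is unavoidable, even if we ask only for some positive improvement under just two losses. Call $\ell^1$ and $\ell^2$ *equivalent* if $\ell^1-\gamma\ell^2$ is a constant vector on $\Delta^\circ$ for some $\gamma>0$.

**Theorem 4.5 (Two Losses).** *Let $\ell^1,\ell^2$ be inequivalent strictly proper losses. There are $u\in T\setminus\{0\}$ and $c>0$ with the following property. For all $b\in\Delta^\circ$ and $0<\delta<c\,b_{\min}$, the identity is the only rule, randomized or not, that is harmless for both losses at $(b+\delta u,b)$.*

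**Proof Sketch.** The adversary draws $(Q,P)$ and then $Y\sim Q$, which limits every rule to a gain of $\mathbb E\,D(Q,P)$. In the other direction, the shift by $\lambda$ gains at least $\lambda_y-\Phi_\lambda(p)$ on outcome $y$. The subgradient inequality turns this into the guarantee $V(a,b)$.

The impossibility results rest on a certificate: the gain of any rule with a finite guarantee lies above an affine function that is tight at $(a,b)$. For an optimal anchored family, the certificate gives a discrete Grönwall inequality for $D-V$, which forces $D=V$. For a harmless deterministic rule other than the identity, it would let us move closer to a point outside $\mathcal S$ than the distance to that point allows. For two losses, either the certificates force the identity, or the best compromise between two beliefs depends linearly on them. The shape of the simplex then makes the losses equivalent. Complete proofs are in the appendices.

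## 5 Discussion

**Limitations.** We treat finite outcome spaces. We do not give an efficient algorithm for $V$ for an arbitrary loss, although the damped rule costs no more than Gradient Shift once $\kappa$ is known. The impossibility statements concern nearby pairs $a,b$ and do not exclude improvement at distant pairs. For cross entropy and quadratic loss with exact means, the earlier bound was already optimal and is unchanged.

**Broader Impact.** The results concern label-free correction of forecasts under a loss chosen by the user. The model originated in work on jailbreaking, but the theory applies to any reference distribution, including a safer one. We develop and evaluate no attack on a language model.

## A More Examples for Envelope Shift

We compute the constants in Corollary 4.4. Its last sentence then follows from Theorems 4.1 and 4.3, since $\kappa>2$ in each case.

**Spherical Loss.** For $x\in T$, we have $\langle x,H(p)x\rangle=\|x^\perp\|^2/\|p\|$, where $x^\perp$ is the projection of $x$ onto $p^\perp$. This projection is a bijection from $T$ to $p^\perp$. For a unit vector $\lambda\in T$, the vector $\tilde\lambda=\lambda-\langle\lambda,p\rangle\mathbf1$ lies in $p^\perp$ and satisfies $\langle\lambda,x\rangle=\langle\tilde\lambda,x^\perp\rangle$. Hence

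$$h_\lambda(p)=\max_{x\in T}\{2\langle\lambda,x\rangle-\langle x,H(p)x\rangle\}=\|p\|\big(1+d\langle\lambda,p\rangle^2\big).$$

Put $w_i=1+d\lambda_i^2$. Jensen's inequality and $\|p\|\le1$ give $h_\lambda(p)\le\langle w,p\rangle$, with equality in the limit at each vertex. Therefore

$$\kappa=\sup_{\lambda,b}\frac{\langle w,b\rangle}{\|b\|\,(1+d\langle\lambda,b\rangle^2)}.$$

Let $m_k=\sum_i\lambda_i^k$, $\alpha=\max_i\lambda_i$ and $\gamma=-\min_i\lambda_i$. We have $\sum_i\lambda_i^2(\alpha-\lambda_i)(\lambda_i+\gamma)\ge0$ and $\alpha^2+\gamma^2\le1$, so

$$m_4\le\alpha\gamma+(\alpha-\gamma)m_3\le\frac{1-(\alpha-\gamma)^2}{2}+(\alpha-\gamma)m_3\le\frac{1+m_3^2}{2}.$$

Write $w=dm_3\lambda+w'$ with $w'\perp\lambda$, and put $K^2=3d+d^2/2$. Since $\|w'\|^2=3d+d^2(m_4-m_3^2)$, we get $\|w'\|^2+\frac12(dm_3)^2\le K^2$. With $t=\langle\lambda,b\rangle/\|b\|$, Cauchy–Schwarz gives

$$\frac{\langle w,b\rangle}{\|b\|}\le dm_3t+\|w'\|\sqrt{1-t^2}\le K\sqrt{1+t^2}\le K\big(1+d\langle\lambda,b\rangle^2\big).$$

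The last step uses $d\|b\|^2\ge1$. Thus $\kappa\le K$. Equality holds at $\lambda=(e_1-e_2)/\sqrt2$ and $b=w/(2d)$, so $\kappa=\sqrt{d(d+6)/2}$.

**Power Loss.** Let $G(p)=\sum_ip_i^\beta/(\beta(\beta-1))$, with $\beta>2$ and $d\ge3$. For $\lambda=e_1-e_2$, Cauchy–Schwarz gives

$$h_\lambda(p)\ge\frac{4}{p_1^{\beta-2}+p_2^{\beta-2}},$$

which tends to infinity as $p\to e_3$. Let $P$ equal $p$ or the uniform forecast, each with probability $\frac12$. Its mean stays in a compact subset of $\Delta^\circ$, so $\kappa=\infty$.

## B Omitted Proofs

### B.1 Shifts and Certificates

We first record three elementary facts. Since $\langle q,\ell(r)\rangle\ge-G(q)$, every rule satisfies

$$\langle q,g_f(p)\rangle\le D(q,p).\tag{1}$$

Next, for $p,r\in\Delta^\circ$ and $p_k=p+\frac kn(r-p)$, telescoping gives

$$\sum_{k=0}^{n-1}\big[D(p_{k+1},p_k)+D(p_k,p_{k+1})\big]=\frac1n\langle r-p,\ell(p)-\ell(r)\rangle\xrightarrow[n\to\infty]{}0.\tag{2}$$

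Finally, the closed convex hull of $\mathcal S$ is

$$\mathcal K=\{z:\langle q,z\rangle\ge-G(q)\text{ for all }q\in\Delta\}.$$

Indeed, $\mathcal S$ is upward closed, so every separating functional can be normalized to some $q\in\Delta$. Its infimum on $\mathcal S$ is $-G(q)$.

**Lemma B.1.** *Let $z_\lambda(p)=\ell(p)-\lambda+\Phi_\lambda(p)\mathbf1$.*

*(a) We have $z_\lambda(p)\in\mathcal K$. If $\ell$ is continuous at $f_\lambda(p)$, then $\ell(f_\lambda(p))\le z_\lambda(p)$.*

*(b) If a rule satisfies $\ell_f\le z_\lambda+\varepsilon\mathbf1$, then its gain is bounded below and*

$$v(f;a,b)\ge\inf_{m\in\Delta}\{\langle\lambda,a-m\rangle+V(m,b)\}-\varepsilon.$$

*Proof.* (a) Write $z=z_\lambda(p)$ and $r=f_\lambda(p)$. The definition of $\Phi_\lambda$ says that $\langle q,z\rangle\ge-G(q)$ for all $q$, with equality at $q=r$. So $z\in\mathcal K$.

Fix $q\in\Delta^\circ$ and put $r_t=(1-t)r+tq$ for $0<t<1$. Then

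$$\langle r_t,\ell(r_t)\rangle=-G(r_t)\le\langle r_t,z\rangle,\qquad\langle r,\ell(r_t)\rangle\ge-G(r)=\langle r,z\rangle.$$

Subtracting $1-t$ times the second inequality from the first gives $\langle q,\ell(r_t)\rangle\le\langle q,z\rangle$. Letting $t\to0$ shows that $r\in F$ and $\langle q,\ell(r)\rangle\le\langle q,z\rangle$. Now let $q$ tend to each vertex.

(b) The gain is at least $\lambda_Y-\Phi_\lambda(P)-\varepsilon$, and $\Phi_\lambda\le\max_y\lambda_y$. Put $Q=f_\lambda(P)$ and $m=\mathbb EQ$. Comparing the maximizer with $q=P$ gives $0\le D(Q,P)\le\langle\lambda,Q-P\rangle$, so $D(Q,P)$ is bounded.

The mean of an integrable finite-dimensional random vector lies in the convex hull of its range. Applied to $(Q,P,D(Q,P))$, this gives $\mathbb E\,D(Q,P)\ge V(m,b)$. Hence

$$\mathbb E[\lambda_Y-\Phi_\lambda(P)]=\langle\lambda,a-m\rangle+\mathbb E\,D(Q,P)\ge\langle\lambda,a-m\rangle+V(m,b).\qquad\square$$

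**Lemma B.2 (Certificate).** *Let $a,b\in\Delta^\circ$ and $v(f;a,b)>-\infty$. There are $\lambda\in T$ and an affine function $s\ge0$ on $\Delta$ such that*

$$\langle q,g_f(p)\rangle\ge L(q,p):=\langle\lambda,q-p\rangle-s(p)\qquad(q\in\Delta,\ p\in F),\tag{3}$$

*and $L(a,b)=v(f;a,b)$. If $f$ is harmless and $a=b+\delta u$, then*

$$0\le s\le\sigma:=\frac{\delta\langle\lambda,u\rangle}{b_{\min}}.\tag{4}$$

*If in addition $\ell$ is strictly proper and $\sigma=0$, then $f$ is the identity.*

*Proof.* Hold $f$ fixed. Mixing laws shows that $W=v(f;\cdot,\cdot)$ is convex and less than $+\infty$ on $\Delta\times\operatorname{conv}F$. It is finite at the relative interior point $(a,b)$. It therefore has an affine minorant $L$ that is tight there (Rockafellar, 1970, Theorems 7.2 and 23.4).

Every affine function on $\Delta\times\Delta$ has the form shown in (3). The law with $P=p$ and $Y\sim q$ gives $W(q,p)\le\langle q,g_f(p)\rangle$, which proves (3). Setting $q=p$ yields

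$$s(p)\ge\mathbb E\,D(p,f(p))\ge0\qquad(p\in F).$$

So $s\ge0$ on $\Delta$. Since $s(b)=\sum_yb_ys(e_y)$, we have $\max s\le s(b)/b_{\min}$. Harmlessness means $s(b)\le\langle\lambda,a-b\rangle$, which proves (4). If $\sigma=0$, the last display and strict propriety force $f(p)=p$ almost surely. $\square$

### B.2 Proof of Theorem 4.1

**Step 1: Upper Bound.** Take any finitely supported $(Q,P)$ with means $(a,b)$. Given $(Q,P)$, draw $Y$ from $Q$. This law is feasible, and by (1) every rule gains at most $\mathbb E\,D(Q,P)$ under it. Thus $v(f;a,b)\le V(a,b)$.

**Step 2: Achievability.** The subgradient inequality states that

$$\langle\lambda^*,a-m\rangle+V(m,b)\ge V(a,b)\qquad(m\in\Delta).$$

If $\ell$ is continuous at the outputs of $f_{\lambda^*}$, Lemma B.1 gives $v(f_{\lambda^*};a,b)\ge V(a,b)$. The least-norm choices in the definition of the rule are Borel. We may therefore apply this bound to the conditional law given $P_{\rm h}$, which proves part 2.

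For a general loss, fix $\varepsilon>0$. Choose a sequence of finite mixtures of reports whose loss vectors $x_1,x_2,\dots$ are dense in $\operatorname{conv}\ell(F)$. Since $z_{\lambda^*}(p)\in\mathcal K$, some $x_k$ satisfies $x_k\le z_{\lambda^*}(p)+\varepsilon\mathbf1$. On input $p$, use the first such mixture. This is a Borel rule, and by Lemma B.1 it guarantees $V(a,b)-\varepsilon$.

If $\mathcal S$ is convex, then $\mathcal K=\mathcal S$. The same construction then works with single reports whose loss vectors are dense in $\ell(F)$. This proves the first claim of part 3.

**Step 3: Strict Improvement.** Let $\ell$ be strictly proper. The function

$$J(q,p)=G(q)+G(p)-2G\big(\tfrac{p+q}2\big)$$

is continuous on $\Delta\times\Delta$ and positive off the diagonal. Also $D(q,p)-J(q,p)=2D(\frac{p+q}2,p)\ge0$.

Put $\eta=\|a-b\|/2>0$. Any $(Q,P)$ with means $(a,b)$ satisfies

$$2\eta\le\mathbb E\|Q-P\|\le\eta+\sqrt2\,\Pr(\|Q-P\|\ge\eta).$$

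Consequently $V(a,b)\ge\frac{\eta}{\sqrt2}\min_{\|q-p\|\ge\eta}J(q,p)>0$. This completes part 1.

**Step 4: Nonconvex $\mathcal S$.** Let $\ell$ be strictly proper and choose $z\in\mathcal K\setminus\mathcal S$. Since $\mathcal S$ is closed,

$$\rho=\inf_{p\in F}\|(\ell(p)-z)_+\|>0.$$

Along a minimizing sequence $p_k$, the vectors $\ell(p_k)$ are bounded. Pass to a subsequence with $p_k\to p_*$ and $\ell(p_k)\to x$. Define

$$w=(x-z)_+,\qquad u=w-\|w\|_1\,p_*\in T.$$

Since $z\in\mathcal K$, we have $\langle p_k,\ell(p_k)-z\rangle\le0$. Thus $\langle u,x-z\rangle\ge\|w\|^2=\rho^2$, and $u\ne0$.

We also need $p_0\in\Delta^\circ$ and $M>0$ such that

$$D(q,p_0)\le M\|q-p_0\|^2\qquad(q\in\Delta).\tag{5}$$

Let $p_0$ maximize $G(q)-M\|q-\mathbf1/d\|^2$. It is interior for large $M$, because $G$ is bounded. Maximality gives $0\le D(q,p_0)\le\langle\zeta,q-p_0\rangle+M\|q-p_0\|^2$ for some $\zeta\in T$. As $p_0$ is interior, $\zeta=0$. This proves (5).

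Now let $f$ be deterministic and harmless at $(b+\delta u,b)$, with $0<\delta<c\,b_{\min}$. Take $\lambda$ and $\sigma$ from Lemma B.2. It suffices to rule out $\sigma>0$ when $c$ is small, depending only on $\ell$.

Suppose $\sigma>0$. By (4), $\sigma\le c\|u\|\|\lambda\|$. For small $c$, we therefore have $\sigma\le\|\lambda\|$ and $q:=p_0+2\sigma\lambda/\|\lambda\|^2\in\Delta$. Applying (1), (3) and (5) at $(q,p_0)$ gives $\sigma\le4M\sigma^2/\|\lambda\|^2$, that is,

$$\|\lambda\|^2\le4M\sigma.\tag{6}$$

Taking $q$ to be each vertex in (3) gives

$$\ell(f(p_k))\le\ell(p_k)-\lambda+(\langle\lambda,p_k\rangle+\sigma)\mathbf1.$$

The right side tends to $x+\xi$, where $\xi=-\lambda+(\langle\lambda,p_*\rangle+\sigma)\mathbf1$. By the definition of $\rho$,

$$\rho^2\le\|(x-z+\xi)_+\|^2\le\|w+\xi\|^2=\rho^2-2\langle\lambda,u\rangle+2\sigma\|w\|_1+\|\xi\|^2.$$

Moreover $\|\xi\|^2\le(1+4d)\|\lambda\|^2$. With (6), this yields $2\langle\lambda,u\rangle\le C\sigma$, where $C=2\|w\|_1+4M(1+4d)$. But $\langle\lambda,u\rangle=\sigma b_{\min}/\delta>\sigma/c$, a contradiction once $c\le2/C$. This completes part 3.

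**Step 5: Boundary Pairs.** Steps 1–3 used interiority only to obtain a subgradient. If $\ell$ is bounded, then $F=\Delta$ and $D(\cdot,p)$ is Lipschitz uniformly in $p$.

Given $a,a'\in\Delta$, let $R$ be the stochastic matrix of a maximal coupling, so that $Ra=a'$. If $\mathbb EQ=a$, then $\mathbb E\,RQ=a'$ and

$$\mathbb E\|RQ-Q\|_1\le\sum_ya_y\|Re_y-e_y\|_1=\|a-a'\|_1.$$

Hence $V(\cdot,b)$ is Lipschitz and convex on $\Delta$, and so has a subgradient at every point. $\square$

### B.3 Proof of Theorem 4.2

We use the three-point identity

$$D(m,b)+\langle\lambda_{\rm GS},a-m\rangle=D(a,b)+D(m,a).\tag{7}$$

**1 implies 2.** Jensen's inequality and the continuity of $D$ on $\Delta\times F$ give $V=D$ on $\Delta\times\Delta^\circ$. By Lemma B.1 and (7), Gradient Shift guarantees $D(a,b)=V(a,b)$.

**2 implies 3.** The point $f_{\lambda_{\rm GS}}(b)$ minimizes $D(\cdot,a)$, so it equals $a$.

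**3 implies 1.** Fix $b$ and let $\Gamma(a)=D(a,b)-V(a,b)\ge0$. Note that $\Gamma(b)=0$.

For $a\in\Delta^\circ$, let $L$ be a certificate of the optimal anchored rule at $(a,b)$. By (1) and (3), $L\le D$. Since $L$ is affine, $L\le V$. Optimality gives $L(a,b)=V(a,b)$. Anchoring and (3) show that the affine function

$$A(q)=\langle q,\ell(b)-\ell(a)\rangle-L(q,b)$$

is nonnegative on $\Delta$, and $A(a)=\Gamma(a)$. For $q\in\Delta^\circ$, it follows that

$$\Gamma(q)\le D(q,b)-L(q,b)=D(q,a)+A(q)\le D(q,a)+\Big(\max_y\frac{q_y}{a_y}\Big)\Gamma(a).$$

This holds for all $a,q\in\Delta^\circ$. Apply it to consecutive points $a_k=b+\frac kn(a-b)$. With $\mu=\min(a_{\min},b_{\min})$, each ratio is at most $1+1/(n\mu)$. Hence

$$\Gamma(a)\le e^{1/\mu}\sum_{k=0}^{n-1}D(a_{k+1},a_k).$$

By (2), the right side tends to zero. Thus $D=V$ on $\Delta^\circ\times\Delta^\circ$, and $D$ is jointly convex there. $\square$

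### B.4 Proof of Theorem 4.3

**Step 1: The Guarantee.** If $\kappa=\infty$, the rule is the identity and the claim is immediate. Let $\kappa<\infty$.

Take a finitely supported $(U,X)$ in $T\times\Delta^\circ$ with mean $(u,x)$, and set $\lambda=H(x)u/\kappa$. Completing the square gives

$$\mathbb E\langle U,H(X)U\rangle\ge2\langle\lambda,u\rangle-\mathbb E\,h_\lambda(X)\ge2\langle\lambda,u\rangle-\kappa h_\lambda(x)=\frac{\langle u,H(x)u\rangle}{\kappa}.$$

Apply this for each $t$ in Taylor's formula

$$D(Q,P)=\int_0^1(1-t)\big\langle Q-P,\,H(P+t(Q-P))(Q-P)\big\rangle\,dt.$$

We obtain $\mathbb E\,D(Q,P)\ge D(\mathbb EQ,\mathbb EP)/\kappa$ for finitely supported interior $(Q,P)$. Continuity extends this to $(Q,P)$ in $\Delta\times F$ with $\mathbb EP\in\Delta^\circ$. So $V\ge D/\kappa$ on $\Delta\times\Delta^\circ$. Lemma B.1 and (7) now give

$$v(f_{\lambda_{\rm GS}/\kappa};a,b)\ge\frac1\kappa\inf_m\{D(a,b)+D(m,a)\}=\frac{D(a,b)}\kappa.$$

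**Step 2: Sharpness.** Fix a finitely supported $P$ in $\Delta^\circ$ with mean $b$. Let $\lambda\ne0$ maximize $\mathbb E\,h_\lambda(P)/h_\lambda(b)$, and call the maximum $\rho$. The first-order condition for this Rayleigh quotient is

$$\mathbb E[H(P)^{-1}]\lambda=\rho H(b)^{-1}\lambda.$$

For small $\delta>0$, put $Q=P+\delta H(P)^{-1}\lambda$ and $a=\mathbb EQ=b+\delta\rho H(b)^{-1}\lambda$. Write $h=h_\lambda(b)$. Then

$$\mathbb E\,D(Q,P)=\tfrac12\delta^2\rho h+o(\delta^2),\qquad D(a,b)=\tfrac12\delta^2\rho^2h+o(\delta^2).$$

Thus $V(a,b)/D(a,b)\le1/\rho+o(1)$.

Also $\Pi\lambda_{\rm GS}=\delta\rho\lambda+o(\delta)$. The inverse function theorem, applied to $\nabla G$ at each of the finitely many values of $P$, gives

$$f_{\lambda_{\rm GS}}(P)=P+\delta\rho H(P)^{-1}\lambda+o(\delta).$$

When $Y\sim Q$, the expected gain of Gradient Shift is therefore

$$\mathbb E\big[D(Q,P)-D(Q,f_{\lambda_{\rm GS}}(P))\big]=\tfrac12\delta^2\rho h\big(1-(\rho-1)^2\big)+o(\delta^2)=(2-\rho+o(1))\,D(a,b).$$

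Let $\delta\to0$, and then choose $P$ so that $\rho\to\kappa$. $\square$

### B.5 Proof of Theorem 4.5

Superscripts indicate the loss. A rule for both losses is defined on $F^1\cup F^2$ and restricts to a rule on each $F^i$. In particular, it maps $F^1\cap F^2$ into itself.

For $q^1,q^2\in\Delta$, call $p\in\Delta$ a *compromise* if it is the limit of a minimizing sequence for

$$r\mapsto\langle q^1,\ell^1(r)\rangle+\langle q^2,\ell^2(r)\rangle,\qquad r\in F^1\cap F^2.\tag{8}$$

The infimum is finite, and compromises exist by compactness. Let $N\subseteq T\times T$ be the set of finite nonnegative combinations of the vectors $(q^1-p,\,q^2-p)$, over all $q^1,q^2$ and all their compromises $p$.

**Step 1: A Diagonal Vector Suffices.** Suppose $(u,u)\in N$ for some $u\ne0$. Let $C$ be the total weight in one representation of it.

Let $f$ be harmless for both losses at $(b+\delta u,b)$, and take $\lambda^i,\sigma^i$ from Lemma B.2. Along a minimizing sequence $r_k\to p$ for (8),

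$$\limsup_k\big[\langle q^1,g^1_f(r_k)\rangle+\langle q^2,g^2_f(r_k)\rangle\big]\le0.$$

By (3) and (4),

$$\langle\lambda^1,q^1-p\rangle+\langle\lambda^2,q^2-p\rangle\le\sigma^1+\sigma^2.$$

Summing over the representation of $(u,u)$ gives

$$\frac{b_{\min}}{\delta}(\sigma^1+\sigma^2)=\langle\lambda^1+\lambda^2,u\rangle\le C(\sigma^1+\sigma^2).$$

If $\delta<b_{\min}/C$, both $\sigma^i$ vanish and $f$ is the identity. So the theorem holds with $c=\min(1/C,1/\|u\|)$.

It remains to show that the losses are equivalent if $N$ contains no nonzero vector $(u,u)$. Assume this from now on.

**Step 2: Compromises Are Weighted Averages.** The map $\Sigma(x^1,x^2)=x^1-x^2$ sends $N$ onto $T$, because its image is a cone containing every $q^1-q^2$. Given $x\in N$, choose $x'\in N$ with $\Sigma x'=-\Sigma x$. Then $x+x'$ is a diagonal vector in $N$, so $x'=-x$. Hence $N$ is a linear subspace, and $\Sigma:N\to T$ is a linear bijection.

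It follows that there is a linear map $B:T\to T$ such that every compromise satisfies

$$p=q^1-B(q^1-q^2).$$

Take $q^1=(e_i+e_j)/2$ and $q^2\in\{e_i,e_j\}$. Both points $q^1\pm B(e_i-e_j)/2$ lie in $\Delta$. Therefore $B(e_i-e_j)$ is supported on $\{i,j\}$, and it equals $t_{ij}(e_i-e_j)$ for a scalar $t_{ij}$. The relation $(e_i-e_j)+(e_j-e_k)=e_i-e_k$ forces all these scalars to have one value $t$. The unique compromise is thus $(1-t)q^1+tq^2$. Taking $q^1,q^2$ to be distinct vertices shows that $0\le t\le1$.

**Step 3: The Losses Are Equivalent.** Any proper loss is continuous almost everywhere on $\Delta^\circ$. Indeed, $-\Pi\ell(r)$ is a subgradient of $G$ at $r$, and

$$\ell(r)=\Pi\ell(r)-\big(G(r)+\langle r,\Pi\ell(r)\rangle\big)\mathbf1.$$

A convex function is differentiable almost everywhere, and every selection of subgradients is continuous at points of differentiability (Rockafellar, 1970, Theorem 25.5 and Corollary 24.5.1).

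Let $p\in\Delta^\circ$ be a continuity point of both losses, and let $x\in T$ satisfy $\|x\|\le p_{\min}$. The compromise of $q^1=p+tx$ and $q^2=p-(1-t)x$ is $p$. By continuity, $p$ minimizes (8).

Put $\phi=\Pi(t\ell^1-(1-t)\ell^2)$ and $\bar D=D^1+D^2$. For $r\in\Delta^\circ$, minimality reads $\bar D(p,r)+\langle x,\phi(r)-\phi(p)\rangle\ge0$. Optimizing over $x$ gives

$$\|\phi(r)-\phi(p)\|\le\bar D(p,r)/p_{\min}.\tag{9}$$

This extends to every $p\in\Delta^\circ$. To see this, take continuity points $p'\to p$ and add (9) for the pairs $(p',r)$ and $(p',p)$. The claim follows because $\bar D$ is continuous in its first argument.

Sum (9) along a subdivided segment and use (2). This shows that $\phi$ is constant on $\Delta^\circ$. With $\psi=tG^1-(1-t)G^2$, we then have

$$\psi(q)-\psi(p)+\langle\phi,q-p\rangle=tD^1(q,p)-(1-t)D^2(q,p).$$

Along a subdivided segment the left side telescopes, while the sum of the right sides tends to zero by (2). Hence both sides vanish, and $tD^1=(1-t)D^2$ on $\Delta^\circ\times\Delta^\circ$. Strict propriety gives $0<t<1$.

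Finally, $\langle q,\,t\ell^1(p)-(1-t)\ell^2(p)\rangle=-\psi(q)$ for all interior $p$ and $q$. So $t\ell^1-(1-t)\ell^2$ is constant on $\Delta^\circ$, and the losses are equivalent. $\square$

### B.6 Performance of Envelope Shift under Relaxed Assumptions

Suppose the true pair of conditional means is known only to lie in a set $\mathcal U$. Lu, Guo and Kong bound how much Gradient Shift deteriorates under such errors. The minimax problem can also be solved exactly.

**Theorem B.3.** *Let $\ell$ be proper, and let $\mathcal U\subset\Delta^\circ\times\Delta^\circ$ be nonempty, compact and convex. Then*

$$\sup_f\inf_{(a,b)\in\mathcal U}v(f;a,b)=\min_{\mathcal U}V.$$

*If $\ell$ is continuous, a shift attains this value. If $\ell$ is strictly proper, the value is positive exactly when $\mathcal U$ contains no pair $(p,p)$.*

*Proof.* The convex function $V$ is continuous on $\Delta^\circ\times\Delta^\circ$, so it has a minimizer $(a^*,b^*)$ on $\mathcal U$. Theorem 4.1 at this pair gives the upper bound.

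By the optimality condition for convex minimization (Rockafellar, 1970, Theorem 27.4), $V$ has a subgradient $(\lambda,\nu)$ at $(a^*,b^*)$ such that $\langle\lambda,a-a^*\rangle+\langle\nu,b-b^*\rangle\ge0$ on $\mathcal U$. For every $(a,b)\in\mathcal U$ and $m\in\Delta$,

$$\langle\lambda,a-m\rangle+V(m,b)\ge V(a^*,b^*)+\langle\lambda,a-a^*\rangle+\langle\nu,b-b^*\rangle\ge V(a^*,b^*).$$

For continuous $\ell$, Lemma B.1 shows that $f_\lambda$ attains the value. For general $\ell$, use the approximating rules from Step 2 of Section B.2 with this $\lambda$. The last claim follows from Theorem 4.1 and $V(p,p)=0$. $\square$

This improves the earlier guarantee even for quadratic loss. Let $\mathcal U$ be a product of Euclidean balls in $\Delta^\circ$ centered at $a$ and $b$, with radii summing to $r$. The optimal guarantee is $(\|a-b\|-r)_+^2$, which is positive for all $r<\|a-b\|$. The worst case of the bound for Gradient Shift is $\|a-b\|^2-2r\|a-b\|$, which is positive only for $r<\|a-b\|/2$.
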